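# Four Arms From Two Without A Graph: A Classification Of Nonparametric Models For Treatment Components With Discrete Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventionist mediation analysis uses a two-arm trial to predict a factorial trial on the components of treatment. Existing completeness results say when this is possible given a causal graph. We answer the question without assuming a graph. We consider finite-state variables with positive laws, and components whose mechanisms vary independently. The model must be closed under choosing a component's version by an unrecorded coin, and under relabeling a variable or appending noise to it. We prove that such a model identifies the joint law of the measured variables in every arm if and only if its likelihood factorizes over the components. Every identified model lies in an explicit family, indexed by allocations of interactions to components, and one convex program gives all the identifying formulae. If the model is also closed under pooling two independent subjects, identification forces a causal order and the g-formula. Without pooling there are further identified models, including some in which the causal order varies between subjects and is not recorded. For one of these, on four binary variables, no rational identifying formula exists.

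**Keywords:** causal inference; mediation analysis; separable effects; g-formula

## 1 Introduction

Robins and Richardson (2010) proposed to study mediation by dividing a treatment into components that can be given separately. Robins, Richardson and Shpitser (2020), hereafter RRS, developed this into a theory that needs neither nested counterfactuals nor interventions on mediators. The data come from two arms, with all components absent or all present. The task is to predict the arms in which the components differ. The approach is now used in survival analysis and for competing events (Didelez, 2019; Stensrud et al., 2021).

Given an expanded causal graph, the task is solved. The joint law in an unobserved arm is identified exactly when there is no recanting witness or district, and it is then given by the edge g-formula (Avin et al., 2005; Shpitser, 2013; Shpitser and Tchetgen Tchetgen, 2016; RRS, Proposition 2 and Section 3.5).

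These theorems compare graphs with other graphs, but the task itself mentions no graph and no temporal order. They leave open whether a nonparametric model of some other kind could identify the same arms, perhaps by another formula. The question has practical force, since the order of events often goes unrecorded (Shpitser et al., 2017).

In Section 2 we define a class of models in which to ask it. Variables have finitely many levels, laws are positive, and the mechanisms of the components vary independently. We call a model *nonparametric* if it is closed under randomizing a component and under recoding a variable. *Identification* means that the joint law of the measured variables in every arm is determined, at every pair of observed laws in the model.

In Section 3 we prove the following for nonparametric models.

* Identification holds if and only if the components are independent given the measured variables in every factorial trial. We describe all such models and give their identifying formula (Theorem 1).
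* With two variables and two components that both have effects, the mediation formula is the only possible identifying formula. With as many effective components as variables, the edge g-formula is the only one (Corollary 1).
* If the model is also closed under pooling two subjects, identification holds if and only if, in some ordering of the variables, the law of each variable given its predecessors depends on a single component (Theorem 2). The sufficient conditions of RRS are thus necessary, and the causal order is a conclusion.

In Section 4 we drop pooling. We obtain identification in models with subject-specific, unrecorded causal order. For binary variables and two components, we also show that a model in our classification that allows all positive laws has a rational formula only if that formula is a g-formula (Theorem 3).

Several ingredients have precedents. Factorization over interventions is assumed by Bravo-Hermsdorff et al. (2023) and derived from a latent DAG by Xu et al. (2024). Our main contribution is its necessity. Recovering one factor of a likelihood by maximization follows the treatment of coarsening at random by Gill et al. (1997). Our recoding condition is a variable-by-variable form of the invariance of Čencov (1982). The linear spaces that we arrive at are classical analogues of spaces used for higher-order quantum processes (Oreshkov et al., 2012; Kissinger and Uijlen, 2019). Condition (A1) below is the monotonicity condition that Jenčová (2026) finds in that setting, and Wilson et al. (2022) characterize such processes by a naturality property. In that literature inputs and outputs are specified in advance. Here they are deduced from identification.

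## 2 Models For Treatment Components

### 2.1 A Hypothetical Household Vaccine Trial

Two-person households are randomized to a vaccine or a placebo. The vaccine has a component $N$ that alters the symptomatic response to infection, and a component $O$ that alters susceptibility. For each member $i$ we record infection $Y_i$ and cough $M_i$, both binary.

Each member has one period of exposure, and one member's period comes first. That member's infection and cough may affect whether the other is infected. Cough depends on a member's own infection, on $N$, and on unmeasured family traits. Infection depends on $O$ and on other unmeasured causes, independent of those traits. Who was exposed first is not recorded, and may depend on $O$ and on the unmeasured causes of infection.

We wish to predict the effect of a vaccine containing only $O$. No DAG on the measured variables describes this trial, because it would contain the cycle
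$$Y_1\to M_1\to Y_2\to M_2\to Y_1 .$$

### 2.2 Nonparametric Component Models

Fix a finite set $V$ of measured variables and a number $p\ge2$ of components. A *coding* $X$ gives each $v\in V$ a nonempty finite set of levels $X_v$. We write $X_S=\prod_{v\in S}X_v$ and also use $X$ for $X_V$.

A *component model* specifies, for every coding $X$:

* nonempty sets $\Theta_1(X),\dots,\Theta_p(X)$, whose elements we call *versions*;
* a strictly positive law $P_\theta$ on $X$ for each $\theta\in\prod_j\Theta_j(X)$.

A version is a possible mechanism of action for one level of one component. No structure is assumed on the sets $\Theta_j$.

A *trial* is any pair $(\theta^0,\theta^1)$. Its arm $a\in\{0,1\}^p$ has law $P_\theta$ with $\theta_j=\theta_j^{a_j}$. We observe $P^0=P_{\theta^0}$ and $P^1=P_{\theta^1}$. The model is *identified* if, in each coding, trials with the same $(P^0,P^1)$ have the same law in every arm.

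A *recoding* $K$ from $X$ to $X'$ consists of surjections $\pi_v:X'_v\to X_v$ and positive weights $k_v$ on $X'_v$ that sum to one on each fiber of $\pi_v$. It acts on laws by
$$(KP)(x')=P(\pi x')\prod_{v}k_v(x'_v).$$
Thus it relabels levels and subdivides them at random, which neither adds nor removes information.

We use three closure conditions.

**(C1) Randomization.** For all versions $\theta_j,\theta_j'$ and $\lambda\in[0,1]$ there is a version $\theta_j''$ such that
$$P_{(\theta_j'',\eta)}=\lambda P_{(\theta_j,\eta)}+(1-\lambda)P_{(\theta_j',\eta)}$$
for all versions $\eta$ of the other components.

**(C2) Recoding.** For every recoding $K$ there are maps $K_j:\Theta_j(X)\to\Theta_j(X')$ with $P_{(K_1\theta_1,\dots,K_p\theta_p)}=KP_\theta$.

**(C3) Pooling.** There are maps $\theta_j\mapsto\theta_j^{(2)}$ into the versions for the coding $(X_v\times X_v)_{v\in V}$ with $P_{\theta^{(2)}}=P_\theta\otimes P_\theta$.

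Condition (C1) reflects that components are real interventions: a pharmacist can choose between two formulations by an unrecorded coin. Condition (C2) says that a recoded trial still obeys the model. Condition (C3) says the same when two independent subjects from one arm are recorded as a single unit. A model is *nonparametric* if it satisfies (C1) and (C2).

### 2.3 Expanded Graphs As Component Models

Take an expanded DAG, possibly with hidden variables valued in $\mathbb N$. Add edges if necessary so that every variable has a component as a parent, and assign each variable to one such parent.

Let a version of component $j$ be a finitely supported law for a label in $\mathbb N$ together with positive conditional distributions for the variables assigned to $j$. Each distribution may depend on the variable's parents, with component parents represented by their labels. A subject draws independently from the $p$ versions.

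This model satisfies (C1)–(C3). For (C3), code pairs of labels or hidden values as single integers. The closure conditions therefore allow recanting witnesses and districts, and do not themselves give identification.

## 3 A Graph-Free Theory Of Identification

### 3.1 Allocating Interactions To Components

For $S\subseteq V$, let $H_S$ be the span of the products $\prod_v\varphi_v(x_v)$ in which $\varphi_v$ sums to zero for $v\in S$ and is constant for $v\notin S$. Then $\mathbb R^X=\bigoplus_S H_S$ is the orthogonal analysis of variance decomposition.

An *allocation* is a partition $V=V_1\cup\dots\cup V_p$, with empty parts allowed, together with families $\mathcal F_1,\dots,\mathcal F_p$ of subsets of $V$. Each family contains $\emptyset$, and:

**(A1)** If $S\in\mathcal F_j$, then $S\cup\{v\}\in\mathcal F_j$ for $v\in V_j$, and $S\setminus\{v\}\in\mathcal F_j$ for $v\notin V_j$.

**(A2)** If $S_j\in\mathcal F_j$ for $j=1,\dots,p$, and these sets are not all empty, then some variable lies in exactly one of them.

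We say that $j$ *owns* the variables in $V_j$. By (A1) and (A2), a nonempty set lies in at most one family, and $\{v\}\in\mathcal F_j$ exactly when $j$ owns $v$. Hence every nonempty $S\in\mathcal F_j$ meets $V_j$.

Put $E_j=\bigoplus_{S\in\mathcal F_j}H_S$. The *kernels* of component $j$ form the convex set
$$\mathcal K_j=\Big\{f\in E_j:\ f>0,\ \ \textstyle\sum_{x_{V_j}}f(x)=1\text{ for all }x_{V\setminus V_j}\Big\}.$$
For $f\in E_j$, the normalization is equivalent to $f$ having average value $1/|X_{V_j}|$.

A product $\prod_v\varphi_v$ has *type* $(j,S)$ if $\varphi_v$ sums to zero for $v\in V_j\cap S$ and $\varphi_v=1$ for $v\notin V_j\cup S$. The remaining factors are arbitrary. By (A1), $E_j$ is the span of the products of type $(j,S)$ with $S\in\mathcal F_j$.

**Lemma 1.** *For any allocation and any $f_j\in\mathcal K_j$, the product $P=\prod_jf_j$ is a probability law. Moreover $f_j$ is the unique solution of*
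$$f_j[P]=\arg\max_{f\in\mathcal K_j}\ \sum_xP(x)\log f(x).\tag{1}$$

*Proof:* Expand each $f_j$ over the spaces $H_S$. By (A2), every term of the product sums to zero, except the product of the constant terms, which sums to one. For $f\in\mathcal K_j$, Jensen's inequality now gives
$$\sum_xP\log\frac f{f_j}\ \le\ \log\sum_xf\prod_{l\ne j}f_l\ =\ 0 .$$
Equality requires $f/f_j$ to be constant, and hence equal to one. □

### 3.2 The Classification Theorem

**Theorem 1.** *For a component model satisfying (C1) and (C2), the following are equivalent.*

*(a) The model is identified.*

*(b) In every coding, $P_\theta(x)=\prod_jg_j(\theta_j,x)$ for some positive functions $g_j$.*

*(c) There are an allocation, the same for all codings, and kernels $f_{\theta_j}\in\mathcal K_j$ such that $P_\theta=\prod_jf_{\theta_j}$.*

*In this case arm $a$ has the law*
$$\prod_{j=1}^pf_j[P^{a_j}].\tag{2}$$
*The allocation can be chosen so that the $f_{\theta_j}$ span $E_j$ whenever every variable has sufficiently many levels. Conversely, for every allocation, the model with $\Theta_j=\mathcal K_j$ and $P_f=\prod_jf_j$ satisfies (C1) and (C2) and is identified.*

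*Proof:* The main step is (a)⇒(c), which is proved in the Appendix together with the spanning statement. Clearly (c) implies (b), and (2) follows from (c) and Lemma 1.

Assume (b) and suppose $P_\theta=P_{\theta'}=P$. Let $r=g_j(\theta'_j,\cdot)/g_j(\theta_j,\cdot)$. Then $Pr=P_{(\theta_j',\theta_{-j})}$ and $P/r=P_{(\theta_j,\theta'_{-j})}$ are both probability laws. Hence
$$\sum_xP\,(r+1/r-2)=0,$$
so $r=1$. Each observed arm therefore determines all of its factors, which gives (a).

For the converse, (C1) holds because $\mathcal K_j$ is convex. For (C2), put
$$K_jf=(f\circ\pi)\prod_{v\in V_j}k_v .\tag{3}$$
This map preserves types, positivity and normalization, so it sends kernels to kernels. Identification follows from (b). □

**Remarks:**

1. Condition (b) says that in every factorial trial with independent randomization, the components are mutually independent given $V$. For two components it reads $P_{00}P_{11}=P_{01}P_{10}$, cell by cell, where the subscripts denote arms. If a four-arm trial violates this identity, then no identified nonparametric model for $V$ contains it, graphical or otherwise.

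2. Condition (C1) cannot be dropped. For two variables, let $N$ set the two margins and let $O$ set the odds ratios. This model satisfies (C2) and is identified, but does not factorize. Indeed, with levels $\pm1$, factorization would make $(1+\alpha m)(1+\beta y)(1+\rho my)/4$ a probability law, whereas its sum is $1+\alpha\beta\rho$.

3. The proof of necessity uses identification at all laws of the model, including product laws. It also uses that any two laws of the model can be the observed arms. Methods that rely on rank conditions, or on restrictions linking the two arms, are outside its scope.

4. The target is the joint law of $V$, as in Proposition 2 of RRS. If only one outcome is of interest, it suffices that (b) hold for the margin on some set containing that outcome. We do not claim that this is necessary.

### 3.3 Recovering The Mediation Formula And The Graph

Call a component *effective* if changing its version alone can change $P_\theta$ in some coding.

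**Corollary 1.** *An identified model satisfying (C1) and (C2) has at most $|V|$ effective components. If it has exactly $|V|$, there are a DAG on $V$ and a bijection $v\mapsto j(v)$ onto the effective components such that arm $a$ has the law*
$$\prod_vP^{a_{j(v)}}\big(x_v\mid x_{\operatorname{pa}(v)}\big).$$
*In particular, suppose $V=\{M,Y\}$ and there are two components, both effective. Up to exchanging the names of the variables or the components, arm $(n,o)$ has the law $P^n(m)P^o(y\mid m)$.*

*Proof:* A component that owns nothing has $\mathcal K_j=\{1\}$ and is not effective. So there are at most $|V|$ effective components, and if there are $|V|$, each owns one variable.

Let $j(v)$ own $v$. For $u\neq v$, draw $u\to v$ when $\{u,v\}\in\mathcal F_{j(v)}$. The edges of a directed cycle would give sets from distinct families that cover each of its vertices exactly twice, contrary to (A2). So the graph is acyclic.

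By (A1), every set in $\mathcal F_{j(v)}$ lies in $\{v\}\cup\operatorname{pa}(v)$. The kernels of $j(v)$ are therefore conditional laws of $v$ given its parents. □

Summing the last expression over $m$ gives the mediation formula of Pearl (2001). When a component may act on several variables, pooling is what produces the order.

**Theorem 2.** *A component model satisfying (C1)–(C3) is identified if and only if there are an ordering $v_1,\dots,v_n$ of $V$ and components $j(v_1),\dots,j(v_n)$ such that, in every coding and for every $t$,*
$$P_\theta(x_{v_t}\mid x_{v_1},\dots,x_{v_{t-1}})\ \text{ depends on }\theta\text{ only through }\theta_{j(v_t)}.\tag{4}$$
*Arm $a$ is then given by the g-formula*
$$\prod_tP^{a_{j(v_t)}}(x_{v_t}\mid x_{v_1},\dots,x_{v_{t-1}}).\tag{5}$$

*Proof:* Condition (4) gives (5), and so gives identification. Conversely, take the allocation from Theorem 1, with the spanning property.

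We first show that each $\mathcal F_j$ is closed under unions. The uniform law is a recoding of the law on the one-point coding, so it equals $P_\nu$ for some tuple $\nu$. By Lemma 1 its kernels are constant. Hence $f_{\theta_j}$ is a fixed multiple of $P_{(\theta_j,\nu_{-j})}$, and by (C1) these kernels form a convex set. Since $P_{\nu^{(2)}}$ is also uniform, the kernel of $\theta_j^{(2)}$ is $f_{\theta_j}\otimes f_{\theta_j}$.

Let $S,T\in\mathcal F_j$. By spanning and convexity, in a large enough coding some $f=f_{\theta_j}$ has nonzero parts in both $H_S$ and $H_T$. In the pooled coding, $H_S\otimes H_T\subseteq H_{S\cup T}$. Thus $f\otimes f$ is not orthogonal to $H_{S\cup T}$, and $S\cup T\in\mathcal F_j$.

Now let $W\subseteq V$ be nonempty. Let $S_j$ be the largest member of $\mathcal F_j$ inside $W$. It contains $W\cap V_j$. By (A2), some $v$ lies in exactly one $S_j$, which must be that of its owner. Place $v$ last in $W$. Start from $W=V$ and repeat with $W\setminus\{v\}$. This gives an ordering in which
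$$\text{the last element of every nonempty }S\in\mathcal F_j\text{ lies in }V_j .\tag{6}$$

Let $j$ own the last variable $v_n$. By (6), the kernels $f_l$ with $l\ne j$ do not involve $x_{v_n}$. The conditional law of $v_n$ is therefore $f_j/\sum_{x_{v_n}}f_j$, which depends only on $\theta_j$. Summing over $x_{v_n}$ removes the parts of $f_j$ indexed by sets containing $v_n$. It leaves a product of the same form on the other variables, and induction gives (4). □

For two variables, (4) is the pair of conditions in Proposition 1 of RRS. In general it is a set of dismissible component conditions in the sense of Stensrud et al. (2021). We call an allocation *ordered* if (6) holds for some ordering. The last paragraph of the proof shows that (2) reduces to (5) for every ordered allocation.

## 4 Identification Without A Common Causal Order

Pooling is unnatural in the household trial, since two households may have opposite orders of exposure. Theorem 1 shows what becomes possible without it.

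### 4.1 Subject-Specific Graphs

Fix a partition $V=V_1\cup\dots\cup V_p$. For each $j$, let $\mathcal G_j$ be a nonempty collection of directed graphs on $V$ whose edges all point into $V_j$. Assume that $G_1\cup\dots\cup G_p$ is acyclic for every choice of $G_j\in\mathcal G_j$. The union of all the graphs may have cycles.

A version of component $j$ is a joint law for a graph $G_j\in\mathcal G_j$ and for response functions $r_v$, $v\in V_j$, of the parents of $v$ in $G_j$. A subject draws independently from the $p$ versions, and the variables are obtained by recursive substitution. We allow the versions for which
$$f_j(x)=\Pr\{r_v(x_{\operatorname{pa}(v)})=x_v\text{ for all }v\in V_j\}$$
is positive for every $x$. Confounding within each $V_j$ is unrestricted.

**Proposition 1.** *Let $\mathcal F_j$ consist of the sets $S$ such that, for some $G\in\mathcal G_j$, every element of $S\setminus V_j$ is an ancestor in $G$ of an element of $S\cap V_j$. These families form an allocation, and in the model above every arm is given by (2).*

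*Proof:* Condition (A1) is immediate. For (A2), choose graphs $G_j$ that witness $S_j\in\mathcal F_j$, and order their union topologically. The last element of $\bigcup_jS_j$ cannot lie in any $S_l\setminus V_l$. It therefore lies only in its owner's set.

By acyclicity, a subject has values $x$ exactly when all the response equations hold at $x$. Independence gives $P_\theta=\prod_jf_j$. Acyclicity also gives $\sum_{x_{V_j}}f_j=1$.

It remains to show that $f_j\in E_j$. Fix $G_j$ and the response functions, and write
$$1\{r_v(x_{\operatorname{pa}(v)})=x_v\}=|X_v|^{-1}+e_v(x),$$
where $e_v$ sums to zero over $x_v$. The product of these indicators is a linear combination of the terms $\prod_{v\in R}e_v$, $R\subseteq V_j$.

Such a term depends only on $R$ and its parents. It sums to zero over each $v\in R$ that has no child in $R$. Its part in $H_S$ thus vanishes unless $S\subseteq R\cup\operatorname{pa}(R)$ and $S$ contains all these childless vertices. Every such $S$ lies in $\mathcal F_j$. Lemma 1 completes the proof. □

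When each $\mathcal G_j$ has one member, this is identification in the absence of a recanting district.

### 4.2 Saturated Models With Two Components

An allocation with $p=2$ is *saturated* if every subset of $V$ lies in $\mathcal F_1\cup\mathcal F_2$.

**Proposition 2.** *Let $p=2$.*

*(i) Every allocation is contained in a saturated one with the same owners.*

*(ii) For a saturated allocation, $(f_1,f_2)\mapsto f_1f_2$ is a homeomorphism from $\mathcal K_1\times\mathcal K_2$ onto the set of all positive laws.*

*(iii) Saturated allocations correspond bijectively to antichains of subsets of $V$ with one distinguished member.*

*Proof:* (i) Replace $\mathcal F_2$ by $\{\emptyset\}\cup\{S:S\notin\mathcal F_1\}$. This family satisfies (A1), because $\mathcal F_1$ does and contains no nonempty subset of $V_2$. Condition (A2) holds because $S_1\ne S_2$ unless both are empty.

(ii) The map is continuous, and it is injective by Lemma 1. Its domain and target both have dimension $|X|-1$, so it is open by invariance of domain. Kernels are bounded by one. If products of kernels converge to a positive law, a subsequence of the kernels therefore converges, and the limits are positive. The image is thus also closed among the positive laws, which form a connected set.

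(iii) By the proof of (i), a saturated allocation amounts to a partition and a family $\mathcal F_1$ that satisfies (A1), contains $\emptyset$, and contains no other subset of $V_2$. The map $S\mapsto S\,\triangle\,V_2$ turns such families into the upward closed families having $V_2$ as a minimal element. Take the antichain of minimal elements and distinguish $V_2$. □

With $n$ variables there are thus at least $2^{\binom n{\lfloor n/2\rfloor}}-1$ saturated allocations, of which at most $2^nn!$ are ordered. Each identifies four arms from two while allowing any positive observed laws. The unordered ones cannot be reached by manipulating conditional probabilities.

**Theorem 3.** *Let $p=2$, let all variables be binary, and take a saturated allocation that is not ordered. The law $f_1[P^0]f_2[P^1]$ does not agree with a rational function of the cell probabilities on any nonempty open set of pairs $(P^0,P^1)$.*

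The idea is that each bounded region of a hyperplane arrangement contains a critical point of the log likelihood (Varchenko, 1995). We construct a second bounded region directly.

*Proof:* Suppose the law is rational on an open set. Fix a suitable $P^1$. We obtain a polynomial $b$, not identically zero on the laws, and a vector of polynomials $c$, with $b(P)f_1[P]=c(P)$ on an open set of laws. Let $A_j$ be the affine hull of $\mathcal K_j$. Substituting $P=fg$ gives a polynomial identity on an open set, so
$$b(fg)\,f=c(fg)\qquad\text{for all }f\in A_1,\ g\in A_2 .\tag{7}$$
In particular $b(P)f_1[P]=c(P)$ for all positive laws.

*Reduction.* Call $v$ *last in $W$* if $v\in W$ and all subsets of $W$ containing $v$ lie in one family. Since the allocation is not ordered, some nonempty $W$ has no last element. The subsets of $W$ inherit a saturated allocation.

Consider the laws under which the variables outside $W$ are jointly uniform and independent of those in $W$. They are the positive laws in an affine subspace. By Lemma 1, $f_1[P]$ is there a constant multiple of the kernel for the inherited allocation.

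Rationality survives restriction to this subspace. Indeed, if $b$ vanishes on a hyperplane that meets the positive laws, then so does $c$. We may divide both by the equation of the hyperplane, and the identity persists because $f_1[\cdot]$ is continuous. Repeat until $b$ does not vanish identically there, and then restrict, one hyperplane at a time. We may therefore assume (7) with $W=V$.

*Each $E_j$ separates cells.* Code the levels as $\pm1$, so that $H_S$ is spanned by $\prod_{v\in S}x_v$. Suppose all functions in $E_1$ agree at cells $x\ne y$, and let $D=\{v:x_v\ne y_v\}$. Every $S\in\mathcal F_1$ meets $D$ in an even number of elements. Taking singletons shows that $D\subseteq V_2$. By (A1) an element of $D$ can then be deleted from $S$, so in fact $S\cap D=\emptyset$. Every element of $D$ is therefore last, a contradiction. The same argument applies to $E_2$.

*A shared facet.* The closure of $\mathcal K_j$ is a polytope of dimension $d_j\ge1$, and $d_1+d_2=|X|-1$. It has at least $d_j+1$ facets. The space $E_j$ separates cells and contains the constants, so evaluations at distinct cells are not proportional on it. Each facet is therefore given by $f(x)=0$ for exactly one cell $x$.

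Since $d_1+d_2+2>|X|$, some cell $x$ gives a facet of both polytopes. Choose $f^*\in A_1$ and $g^*\in A_2$ in the relative interiors of these facets. Both vanish at $x$ and are positive elsewhere.

*A second factorization.* Let
$$R=\{f\in A_1:\ f(x)<0,\ f(y)>0\text{ for all }y\ne x\}.$$
This set is open in $A_1$. It is nonempty, as one sees by extending the segment from the constant kernel slightly beyond $f^*$. It is bounded: the identity $\sum_yf(y)g^*(y)=1$ bounds $f$ away from $x$, and the average of $f$ is fixed.

Take a positive law $P$ with $b(P)\neq0$. The function $\sum_yP(y)\log|f(y)|$ tends to $-\infty$ at the boundary of $R$, so it has a maximizer $f\in R$. There, $g=P/f$ is orthogonal to $H_S$ for every nonempty $S\in\mathcal F_1$. By saturation $g\in E_2$. Orthogonality and $\sum fg=1$ show that $g$ has average $1/|X_{V_2}|$, so $g\in A_2$.

Now (7) gives $f=c(P)/b(P)=f_1[P]$, which is positive. This contradicts $f(x)<0$. □

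### Example: The Household Vaccine Trial

Here $N$ owns $M_1,M_2$ and has the single graph $\{Y_1\to M_1,\ Y_2\to M_2\}$. Component $O$ owns $Y_1,Y_2$ and has two graphs, $\{Y_1\to Y_2,\ M_1\to Y_2\}$ and its mirror image.

Proposition 1 allocates to $N$ the eight nonempty sets that contain $M_i$ whenever they contain $Y_i$. It allocates to $O$ the other seven:
$$\{Y_1\},\ \{Y_2\},\ \{Y_1,Y_2\},\ \{M_1,Y_2\},\ \{M_2,Y_1\},\ \{M_1,Y_1,Y_2\},\ \{M_2,Y_1,Y_2\}.$$
The allocation is saturated. It is not ordered, since (6) would require $Y_1<M_1<Y_2<M_2<Y_1$.

The kernels of $N$ are the positive conditional laws $f(m_1,m_2\mid y_1,y_2)$ whose $M_i$ margin depends only on $y_i$. Let $f^0$ and $f^1$ solve (1) over this set in the placebo and vaccine arms. Under positivity, the vaccine containing only $O$ produces the law
$$P^1(m,y)\,\frac{f^0(m\mid y)}{f^1(m\mid y)} .$$
This requires no knowledge of who was exposed first.

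No rational formula can replace the maximization. With levels $\pm1$, the responses $M_i=1$ and $M_i=Y_i$ give kernels in which all eight interactions of $N$ occur. The responses $(Y_1,Y_2)=(1,1)$, $(1,M_1)$ and $(M_2,1)$ do the same for $O$. These kernels are limits of positive ones from the model, and the model is invariant under relabeling. Its kernels therefore span $E_N$ and $E_O$. Being convex, they fill open subsets of $\mathcal K_N$ and $\mathcal K_O$. By Proposition 2 the model contains an open set of laws, and Theorem 3 applies. In particular, no g-formula in any ordering gives the joint law throughout this model.

## 5 Conclusion

For positive finite-state models with independently varying components, closure under randomization and recoding makes one testable independence equivalent to identification of the joint law in all arms. Adding closure under pooling yields exactly the ordered conditions and the g-formula of the graphical theory. Omitting it yields a larger, explicitly described theory, which covers some trials where the order of events is unknown.

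## 6 Appendix

### 6.1 A Locality Lemma

Write $\delta_z$ for the indicator of a point $z$. For a finite set $Z$, let $D(Z)$ be either all of $\mathbb R^Z$ or the subspace of functions with sum zero, with the same choice for every $Z$.

**Lemma 2.** *Let $m_0\ge3$ and $r\ge0$. Suppose that multilinear maps $\beta_Z:D(Z)\times(\mathbb R^Z)^r\to\mathbb R^Z$ are given for all finite $Z$ with $|Z|\ge m_0$. Suppose that*
$$\beta_{Z'}\big((\varphi\circ\pi)k;\ \psi_1\circ\pi,\dots,\psi_r\circ\pi\big)=\big(\beta_Z(\varphi;\psi_1,\dots,\psi_r)\circ\pi\big)\,k\tag{8}$$
*for every surjection $\pi:Z'\to Z$ and every $k\ge0$ that sums to one on each fiber. Then $\beta_Z(\varphi;\psi)(z)=0$ whenever one of $\varphi,\psi_1,\dots,\psi_r$ vanishes at $z$.*

*Proof:* (i) Suppose $\varphi(z)=0$. Split $z$ into two points with weights $t$ and $1-t$. The left side of (8) does not depend on $t$. At the first new point the right side is $t\,\beta_Z(\varphi;\psi)(z)$. Hence $\beta_Z(\varphi;\psi)(z)=0$.

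(ii) Suppose $b\ne z$, $\varphi(b)=0$, and one of the $\psi_i$ is $\delta_b$. We show that $t=\beta_Z(\varphi;\psi)(z)$ is zero.

Every other $\psi_i$ is a multiple of $\delta_b$ plus a function with equal values at $b$ and $z$. By multilinearity and renumbering, we may assume that $\psi_1=\dots=\psi_s=\delta_b$ with $s\ge1$, and that $\psi_i(b)=\psi_i(z)$ for $i>s$.

Let $Z'=(Z\setminus\{b\})\sqcup T$ with $|T|=s+1$. For nonempty $B\subseteq T$, let $\pi$ fix $Z\setminus\{b\}$, send $B$ to $b$, and send $T\setminus B$ to $z$. Let $k$ equal $1$ on $Z\setminus\{b\}$, $1/|B|$ on $B$, and $0$ on $T\setminus B$.

Then $\varphi'=(\varphi\circ\pi)k$ does not depend on $B$. Nor does $\psi_i'=\psi_i\circ\pi$ for $i>s$. For $i\le s$ we have $\psi_i\circ\pi=1_B$. Define, for all $B\subseteq T$,
$$F(B)=\beta_{Z'}(\varphi';1_B,\dots,1_B,\psi'_{s+1},\dots,\psi'_r)(z).$$
By (8), $F(B)=t$ for every nonempty $B$, while $F(\emptyset)=0$. So $\sum_B(-1)^{|B|}F(B)=-t$.

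By multilinearity, $F(B)$ is also a sum of fixed coefficients over the $s$-tuples of elements of $B$. Each tuple omits some element of $T$, so it contributes zero to the alternating sum. Thus $t=0$.

(iii) Suppose $\psi_i(z)=0$. By linearity we may take $\psi_i=\delta_b$ with $b\ne z$. Choose $w\notin\{z,b\}$. By (i),
$$\beta_Z(\varphi;\psi)(z)=\varphi(z)\,\beta_Z(\delta_z-\delta_w;\psi)(z),$$
which is zero by (ii). □

### 6.2 Proof That Identification Implies An Allocation

Assume (C1), (C2) and identification. We use one standard fact. Under the relabeling group $\Gamma=\prod_v\operatorname{Sym}(X_v)$, the nonzero spaces $H_S$ are irreducible and pairwise non-isomorphic. Consequently a $\Gamma$-invariant subspace is a sum of some of them. It contains $H_S$ as soon as one of its elements has a nonzero part in $H_S$.

**Step 1: Each law determines its versions.** Call two versions of component $j$ equivalent if they give the same law in combination with all versions of the other components.

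Suppose $P_\theta=P_{\theta'}$. For any tuple $\eta$, the trials $(\eta,\theta)$ and $(\eta,\theta')$ have the same observed arms. They therefore agree in the arm where only $j$ is at level one. So $\theta_j$ and $\theta_j'$ are equivalent for every $j$. It follows from (C2) that $K_j$ preserves equivalence.

Replace versions by their classes. Then $\theta\mapsto P_\theta$ is injective, and each $K_j$ is uniquely determined by $K$.

Every positive product law is a recoding of the law on the one-point coding, so it belongs to the model. Write the uniform law as $U=P_{(\nu_1,\dots,\nu_p)}$, and let
$$C_j=\{P_{(\theta_j,\nu_{-j})}:\theta_j\in\Theta_j\}.$$
By (C1), $C_j$ is convex. By injectivity, $C_j\cap C_l=\{U\}$ for $j\ne l$.

A relabeling fixes $U$, and hence fixes each $\nu_l$. So $C_j$ is $\Gamma$-invariant. The average of the orbit of any law is $U$. Applying this to a relative interior point shows that $U$ is in the relative interior of $C_j$.

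**Step 2: Every variable has an owner.** Take a coding in which $v$ has $q\ge2$ levels and all other variables have one. The model contains every positive law on it.

By irreducibility, each $C_j$ is either $\{U\}$ or a neighborhood of $U$ in the simplex. At most one is a neighborhood, since $C_j\cap C_l=\{U\}$. At least one is, since otherwise each component would have a single version. Call this component the owner of $v$.

Splitting every level into $q'$ equally weighted parts preserves uniformity, so it maps $C_j$ injectively into the corresponding set for $qq'$ levels. The owner is thus the same for $q$, $qq'$ and $q'$ levels. This defines the partition $V_1,\dots,V_p$.

In these codings every component other than the owner has a single version. Now take any coding, and two positive product laws that differ only in the factor for $v$. They are images, under one recoding, of two laws on a coding in which only $v$ has several levels. So they share the versions of all components except the owner of $v$. Therefore:
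$$\text{the }j\text{th version of a product law depends only on its factors in }V_j.\tag{9}$$

From now on we represent $\theta_j$ by the function
$$f_j=|X_{V\setminus V_j}|\;P_{(\theta_j,\nu_{-j})}.$$
Then $\Theta_j$ is a convex set of positive functions with average $1/|X_{V_j}|$, and $\nu_j$ is the constant one among them. By (9), the $j$th version of $\prod_v\mu_v$ is $\prod_{v\in V_j}\mu_v$.

By (C1), the map $\Phi(f_1,\dots,f_p)=P_\theta$ is affine in each argument. It extends uniquely to a multilinear map on the spans $L_j=\operatorname{span}\Theta_j$. We will show that $\Phi$ is the pointwise product.

**Step 3: Recodings act by (3).** By composition, it suffices to treat a recoding of a single variable $v$. Let $i$ be its owner, and use primes for the new coding.

The law $KU$ is a product law that is uniform except for the factor $\mu=k_v/|X_v|$ at $v$. Hence $K_l\nu_l=\nu_l'$ for $l\ne i$, and $K_i\nu_i=h\nu_i'$, where $h(x')=|X_v'|\,\mu(x_v')$. Applying (C2) to $(f,\nu_{-i})$ gives $K_if=(f\circ\pi)k_v$, as required.

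To treat the other components, we first show that for all their versions $\eta$,
$$\Phi(h\nu_i',\eta)=h\,\Phi(\nu_i',\eta).\tag{10}$$
For $b\in X_v'$, put $d_b=|X_v'|\,1\{x_v'=b\}\,\nu_i'$. This is a limit of versions of product laws. So it lies in $L_i$, and $\Phi(d_b,\eta)\ge0$.

Fix $x'$ with $x_v'\ne b$. The function $\eta\mapsto\Phi(d_b,\eta)(x')$ vanishes at $\eta=\nu'_{-i}$. A nonnegative affine function on a convex set that vanishes at a relative interior point vanishes everywhere. Applying this to one argument at a time gives $\Phi(d_b,\eta)(x')=0$ for all $\eta$.

Since $\nu_i'=|X'_v|^{-1}\sum_bd_b$ and $h\nu_i'=\sum_b\mu(b)d_b$, equation (10) follows.

Now let $l\ne i$ and $g\in\Theta_l$. Apply (C2) to $(g,\nu_{-l})$ and use (10):
$$\frac{k_v\,(g\circ\pi)}{|X_{V\setminus V_l}|}=\frac{h\,K_lg}{|X'_{V\setminus V_l}|}.$$
As $h=k_v|X'_v|/|X_v|$, this gives $K_lg=g\circ\pi$, which proves (3).

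By linearity, for every recoding, the maps (3) send $L_j(X)$ into $L_j(X')$ and
$$\Phi(K_1f_1,\dots,K_pf_p)=K\,\Phi(f_1,\dots,f_p),\qquad f_j\in L_j(X).\tag{11}$$
By continuity, both statements remain true when some weights are zero.

**Step 4: The families, and (A1).** Each $L_j(X)$ is $\Gamma$-invariant. Let $\mathcal F_j$ consist of the sets $S$ such that $0\ne H_S\subseteq L_j(X)$ in some coding. Then $\emptyset\in\mathcal F_j$, and $L_j\subseteq E_j$ in every coding.

A product $\prod_v\varphi_v$ has a nonzero part in $H_S$ exactly when $\varphi_v$ is nonconstant for $v\in S$ and has nonzero sum for $v\notin S$.

Take $S\in\mathcal F_j$, a coding that witnesses this, and a nonzero product $\varphi\in H_S$ with $\varphi_v=1$ outside $S$. For any recoding, the factors of $K_j\varphi$ are nonconstant on $S$ and positive outside $S$. So $H_S\subseteq L_j$ in every coding with at least as many levels for each variable.

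There are finitely many pairs $(j,S)$. Hence there is an $m_0\ge3$ such that $L_j=E_j$ for all $j$ whenever every variable has at least $m_0$ levels. Call such codings *large*. This is the spanning statement of Theorem 1.

If $v\in V_j\setminus S$, choose the recoding so that $k_v$ is nonconstant. Then $K_j\varphi$ has a nonzero part in $H_{S\cup\{v\}}$. If $v\in S\setminus V_j$, split in two a single level $b$ with $\varphi_v(b)\ne0$. Then $\varphi_v\circ\pi_v$ has sum $\varphi_v(b)$, so $K_j\varphi$ has a nonzero part in $H_{S\setminus\{v\}}$. This proves (A1).

**Step 5: $\Phi$ is the pointwise product.** Work in a large coding. Fix $S_j\in\mathcal F_j$, and let $f_j=\prod_v\varphi_{jv}$ have type $(j,S_j)$. By (A1), $f_j\in E_j=L_j$. Call the factors $\varphi_{jv}$ with $v\in V_j\cup S_j$ *free*.

Fix a variable $v$ with owner $i$. Hold fixed all factors and all coordinates at the other variables, and let $Z=X_v$ range over sets with at least $m_0$ elements. As a function of $x_v$, $\Phi(f)$ is multilinear in $\varphi=\varphi_{iv}$ and in the other free factors at $v$, which we call $\psi_1,\dots,\psi_r$. Equation (11) is exactly hypothesis (8).

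By Lemma 2, $\Phi(f)(x)$ vanishes whenever a free factor $\varphi_{jv}$ vanishes at $x_v$. By multilinearity it depends on each free factor only through its value at $x_v$. Hence
$$\Phi(f)(x)=\gamma\prod_jf_j(x),$$
where $\gamma$ depends only on the coding, on $x$ and on $(S_1,\dots,S_p)$.

To find $\gamma$, take $\varphi_{jv}=1$ for $v\notin V_j$. For $v\in V_j$, take $\varphi_{jv}$ with sum zero and value one at $x_v$. These products have the required types. When each $f_j$ is a product of functions of its own variables, $\Phi(f)=\prod_jf_j$. This holds for product laws by Step 2, and positive laws span $\mathbb R^{X_v}$. So $\gamma=1$.

Products of these types span $E_j$, so $\Phi(f)=\prod_jf_j$ in every large coding. For an arbitrary coding, recode to a large one. By (11), $K\Phi(f)=\prod_jK_jf_j=K\prod_jf_j$, and $K$ is injective.

**Step 6: Condition (A2).** Work in a large coding, and write $\bar f$ for the average of $f$. The multilinear forms
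$$\sum_x\prod_jf_j(x)\qquad\text{and}\qquad\prod_j|X_{V_j}|\,\bar f_j$$
both equal one on $\prod_j\Theta_j$. They therefore agree on $\prod_jE_j$.

On each $X_v$, let $\varphi$ take the values $2,-1,-1,0,\dots,0$. Given $S_j\in\mathcal F_j$, not all empty, put $f_j=\prod_{v\in S_j}\varphi(x_v)$. The second form vanishes, so
$$\prod_v\ \sum_{b\in X_v}\varphi(b)^{n_v}=0,$$
where $n_v$ counts the sets $S_j$ that contain $v$. The inner sum is $|X_v|$ when $n_v=0$. It is $2^{n_v}+2(-1)^{n_v}>0$ when $n_v\ge2$. So some $n_v$ equals one, which is (A2).

The families therefore form an allocation. Each version is a positive element of $E_j$ with average $1/|X_{V_j}|$, and hence is a kernel. With Step 5, this proves (c). □
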